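# Ensembling Can Beat Merging Exponentially: Stacked Random Forests on Many Small Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

Random forests that are trained on clusters of the covariates and combined by stacking often predict better than one forest trained on all the data. Existing theory explains a constant factor, in a model with data-independent splits, known clusters and no stacking. We analyze the procedure with Breiman's forests, estimated clusters and nonnegative ridge weights fitted on the training data, when the clusters are many and small. In a dense linear or additive model with $p$ covariates, the ensemble is consistent from $p(\log p)^C$ observations, for every unsupervised clustering rule with bounded cluster sizes. The merged forest needs $\exp(cp/\log^2p)$ observations to improve appreciably on a constant, whatever its tuning and splitting rule. In fixed dimension, the ensemble built on $k$-means clusters attains, up to logarithms, the minimax rate $n^{-2/3}$ for functions with bounded mixed derivatives, and the minimax rate for every Hölder smoothness between $p/2$ and $p$. Both upper bounds come from what the forests predict outside their own clusters, which earlier analyses set to zero.

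## 1 Introduction

When the covariate distribution of a training set is heterogeneous, one can fit a single learner to all the data, or fit one learner per cluster and combine the results by stacked regression [4, 5]. For least squares, and for tuned ridge regression with random effects, Ramchandran and Mukherjee showed that the single learner is preferable [1, 3]. For random forests [6], experiments point the other way. The cross-cluster weighted forest of Ramchandran, Mukherjee and Parmigiani [2] runs $k$-means, grows a forest on each cluster and stacks the forests. It reduces prediction error by 30–40% in their studies.

The theory offered for this gain concerns centered forests on known, disjoint clusters, with each forest used only inside its own cluster. In that model, [1] derives two upper bounds on the squared bias, whose ratio is 2 for two clusters, and [2] reports a limiting error ratio of $1/\sqrt2$. Stacking and data-driven clustering are left as open directions in [1]. Yet the experiments of [2] suggest that these omitted steps produce the gain. Equal weights do worse than a single forest, random partitions also help, and the best results occur when the number of clusters is proportional to the sample size.

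We study that regime and show that the gain is much larger than a constant factor. In high dimensions, ensembling lowers the sample complexity of Breiman's forest from nearly exponential to nearly linear in $p$ (Theorems 1 and 2). In fixed dimension, it gives minimax rates for general smooth regression functions (Theorem 3). Outside its cluster, a forest grown on a few points behaves like a random step function. We show that nonnegative combinations of these functions represent the regression function efficiently, and that stacking finds such a combination although it reuses the training data.

Several earlier ideas are related. Friedman and Popescu [7] proposed penalized reweighting of trees grown on small subsamples. Our comparison weights follow the importance sampling argument for random features [8]. The rate $n^{-2/3}$ is known for ridge regression on step functions at the observations [9], and on the leaves or nodes of trees drawn independently of the data [10, 11]. Mahler [11] also separates such refitting from averaging. Those estimators have a free coefficient for each step function or node. Here each entire forest has one nonnegative coefficient, its splits depend on the outcomes, and it sees only one estimated cluster.

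Lower bounds are known for centered forests [12], for single trees [13], and for classification with far fewer observations than covariates [14]. Breiman's forest is consistent for high dimensional additive models under an $\ell_1$ sparsity condition [15], which our dense model does not satisfy.

Following [1], a single cluster learner (SCL) is a predictor trained on one cluster, the *Ensemble* is the weighted combination of the SCLs, and the *Merged* is one learner trained on all the data. Section 2 states the results, and the Appendix contains the proofs.

## 2 Main results

Section 2.1 defines the model and the two strategies. Sections 2.2 and 2.3 treat growing and fixed dimension, and Section 2.4 compares the results with published experiments.

### 2.1 Mathematical Formalization

We observe $n$ independent pairs with
$$Y_i=f(\mathbf x_i)+\varepsilon_i,\qquad \varepsilon_i\sim N(0,\sigma^2),\quad \sigma>0,$$
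where the noise is independent of the covariates. The $\mathbf x_i$ have a density $\rho$ on $[0,1]^p$ with $\kappa^{-1}\le\rho\le\kappa$. This density may be a mixture over subpopulations. The test point $\mathbf x_\star$ has a possibly different density $\rho_\star\le\kappa$. The risk of a predictor is
$$R(\hat Y)=\mathbb E\{\hat Y(\mathbf x_\star)-f(\mathbf x_\star)\}^2 .$$

The SCL on a set $I$ of observations is Breiman's forest with node size one, as in [2]. Each tree uses a bootstrap sample from $I$. At every node containing at least two distinct observations, it draws $q$ coordinates without replacement. Among the cuts along these coordinates, placed midway between consecutive values, it chooses one that minimizes the residual sum of squares. Ties are broken uniformly at random. As in [1], the forest $\hat Y_I$ is the expectation of a tree over this randomization.

**Algorithm 1: Ensembling**

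1. Partition the observations into clusters $\mathbb S_1,\dots,\mathbb S_K$ using the covariates, and put $\hat Y_t=\hat Y_{\mathbb S_t}$.
2. On the same data, compute
$$(\hat w_0,\hat{\mathbf w})=\arg\min_{w_0\in\mathbb R,\ \mathbf w\ge0}\ \frac1n\sum_{i=1}^n\Big\{Y_i-w_0-\sum_{t=1}^Kw_t\hat Y_t(\mathbf x_i)\Big\}^2+\lambda\|\mathbf w\|^2 .$$
3. The *Ensemble* $\hat Y_E$ is $\hat w_0+\sum_t\hat w_t\hat Y_t$, truncated to $[-\log n,\log n]$.

This is the algorithm of [2] with an intercept, a truncation and a deterministic penalty.

**Algorithm 2: Merging**

1. For each tree, draw $a\le n$ observations uniformly, with or without replacement.
2. Partition the cube into at most $n$ leaves by recursive axis-parallel cuts. The cuts may depend on all the data in any way.
3. Predict in each leaf by the mean of its resampled outcomes, or by zero if it has none. The *Merged* $\hat Y_M$ is the average of any number of such trees.

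Algorithm 2 includes the SCL trained on all the data. It also covers every choice of $q$, node size, depth and subsample size, as well as honest and centered forests.

### 2.2 High Dimensional Linear and Additive Regression

Let $p\ge2$ and
$$f(\mathbf x)=\sum_{j=1}^p\beta_jf_j(x_j),\qquad \boldsymbol\beta\sim N(\mathbf 0,I/p),\tag{1}$$
where the $f_j$ are unknown, deterministic, 1-Lipschitz and have integral zero. The vector $\boldsymbol\beta$ is independent of the covariates and noise, and the risk averages over it. The choice $f_j(x)=x-1/2$ gives a linear model with Gaussian coefficients, as in the forest analysis of [1]. Put $R_0=\mathbb E\int f^2$. For uniform $\rho_\star$ this is the risk of the best constant, and it equals $1/12$ in the linear model.

**Theorem 1.** *Assume (1), and let $\rho_\star$ be uniform. There is $C=C(\sigma,\kappa)$ such that, for $n\ge2$:*

*(i) every Merged predictor satisfies*
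$$R(\hat Y_M)\ge R_0-C\log p\,\sqrt{\frac{\log n}{p}};$$

*(ii) every convex combination of SCLs, with arbitrary data-dependent clusters and weights, has risk at least $R_0-C\log n\sqrt{(\log p)/p}$.*

**Theorem 2.** *Assume (1), and fix $m\ge2$. Let the partition be any function of the covariates whose clusters have between $2$ and $m$ points. Let $n\ge p$, $q\ge(\log p)^2$ and $\lambda=n^{1/2}p^{-3/2}$. There are $C,c>0$, depending only on $m,\sigma,\kappa$, such that*
$$R(\hat Y_E)\le C(\log n)^C\Big(\frac pn+\frac1p\Big)^{c}.$$

**Corollary 1.** *In the setting of Theorem 2, take the linear model and uniform $\rho_\star$. There are $C',c'>0$ such that, if $p\to\infty$ and $p(\log p)^{C'}\le n\le\exp(p^{c'})$, then*
$$R(\hat Y_E)\to0,\qquad \liminf R(\hat Y_M)\ge\frac1{12}.$$
*Moreover, $\sum_t\hat w_t\ge\sqrt p/(\log n)^{C'}$ with probability tending to one.*

The assumptions allow the usual choices $q\approx p/3$ and $q\approx\sqrt p$ for large $p$. The partition may come from size-constrained $k$-means [17], from random splitting, or from an adversary who sees all the covariates. The proof handles these together, through estimates that hold for all partitions at once.

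The sample size in Corollary 1 is optimal up to logarithms. In the linear model, Jensen's inequality shows that the posterior covariance of $\boldsymbol\beta$ has trace at least $\{1+n/(4\sigma^2p)\}^{-1}$. Hence no method is consistent when $n=O(p)$. By Theorem 1, the *Merged* needs $\log n\ge cp/\log^2p$ merely to halve the risk of a constant.

The corollary also marks a difference from least squares, where the stacking weights were observed to lie asymptotically on the simplex [1]. For forests in this regime, their sum diverges. Theorem 1(ii) shows that no weights on the simplex could succeed.

### 2.3 Fixed Dimensional Regression with $k$-means Clusters

We now fix $p$ and drop additivity. For a set $\mathcal C$ of $K$ centers in the cube, the $k$-means cost is $\sum_i\operatorname{dist}(\mathbf x_i,\mathcal C)^2$. Each observation joins the cluster of a nearest center. Call $\mathcal C$ *swap-stable* if replacing one center by one data point never lowers the cost. Global minimizers are swap-stable, as are the terminal points of single-swap local search [18].

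For $S\subset\{1,\dots,p\}$, let $\partial_S$ differentiate once in each coordinate of $S$. When these derivatives of $g$ are continuous, put $V(g)=\max_{S\ne\emptyset}\|\partial_Sg\|_\infty$.

**Theorem 3.** *Fix $p\ge1$, $1\le q\le p$ and $m\ge2$. Let the clusters come from any swap-stable set of $K=\lfloor n/m\rfloor$ centers, and suppose $\|f\|_\infty\le M$. There is $C=C(p,m,\sigma,\kappa,M)$ such that, for every $\lambda\in[1,n]$ and every $g$ as above,*
$$R(\hat Y_E)\le C(\log n)^C\Big\{\|f-g\|_\infty^2+\frac{\lambda V(g)^2}{n}+\frac1{\sqrt{n\lambda}}\Big\}.$$

**Corollary 2.** *In the setting of Theorem 3:*

*(i) if $V(f)\le M$ and $\lambda=n^{1/3}$, then $R(\hat Y_E)\le C(\log n)^Cn^{-2/3}$;*

*(ii) if $f$ lies in a Hölder ball of order $s\in[p/2,p]$ and $\lambda=n^{(2s-p)/(2s+p)}$, then $R(\hat Y_E)\le C(\log n)^Cn^{-2s/(2s+p)}$.*

Both rates are minimax up to logarithms [19]. Part (i) covers linear functions and every function in $C^p$, with an exponent that does not depend on $p$. By comparison, a single centered forest has an exponent of order $1/p$ even for linear functions [12]. Thus, although the $k$-means clusters shrink to points, their forests jointly represent interactions of every order across the whole cube.

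### 2.4 Comparison with Simulations

We report no new simulations, but the results agree qualitatively with those of [2]. There, as $K$ grows to 80 with $n=2500$, stacking lowers the error of the *Merged* by 32%, while equal weighting raises it by 89%. Theorems 1(ii) and 2 give such a contrast. Their error levels off at 35–40 observations per cluster, which corresponds to fixed $m$. They also find gains from random partitions, and neither of our upper bounds requires true clusters to exist.

## 3 Discussion

With many small clusters, stacked forests can be consistent from nearly exponentially fewer observations than a merged forest. The gain comes from regression on the SCLs, each of which is a poor predictor alone.

The results have limits. The exponent $c$ in Theorem 2 is small and the constants in Theorem 3 are large, because the proofs use only favorable configurations of points and noise. The bounds therefore do not predict the size of the gain in a given data set, or the observed advantage of $k$-means over random partitions. Our density assumption excludes the disjoint cubes of [1]. We prove no fixed dimensional lower bound for a merged forest with adaptive splits. Finally, Theorem 1 does not rule out improving the *Merged* by multiplying it by a very large fitted factor. These questions remain open here, as do cross-validated penalties and the exact risk when $p/n$ converges to a positive constant.

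## References

[1] M. Ramchandran and R. Mukherjee. On ensembling vs merging: least squares and random forests under covariate shift. arXiv:2106.02589, 2021.

[2] M. Ramchandran, R. Mukherjee and G. Parmigiani. Cross-cluster weighted forests. arXiv:2105.07610, 2021, revised 2026.

[3] M. Ramchandran and R. Mukherjee. Pooling versus ensembling for ridge regression under covariate shift. arXiv:2608.01641, 2026.

[4] P. Patil and G. Parmigiani. Training replicable predictors in multiple studies. *PNAS*, 2018.

[5] L. Breiman. Stacked regressions. *Machine Learning*, 1996.

[6] L. Breiman. Random forests. *Machine Learning*, 2001.

[7] J. Friedman and B. Popescu. Importance sampled learning ensembles. Stanford technical report, 2003.

[8] A. Rahimi and B. Recht. Weighted sums of random kitchen sinks. *NeurIPS*, 2008.

[9] A. Schuler, M. Wang, A. Hagemeister and M. van der Laan. Highly adaptive ridge. arXiv:2410.02680.

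[10] C. McCartan and M. Huang. Seeing the forest for the trees: the Gaussian process limit of BART. arXiv:2607.28844, 2026.

[11] N. Mahler. Refit or average? Joint and separate ridge fits on the same randomly grown trees. arXiv:2612.48316, 2026.

[12] J. Klusowski. Sharp analysis of a simple model for random forests. *AISTATS*, 2021.

[13] Y. S. Tan, A. Agarwal and B. Yu. A cautionary tale on fitting decision trees to data from additive models. *AISTATS*, 2022.

[14] Asymptotic properties and bias-corrected oblique extensions of random forests in high-dimension, low-sample-size settings. arXiv:2612.41815.

[15] J. Klusowski and P. Tian. Large scale prediction with decision trees. *JASA*, 2024.

[16] R. O'Donnell and R. Servedio. Learning monotone decision trees in polynomial time. *SIAM J. Comput.*, 2007.

[17] P. Bradley, K. Bennett and A. Demiriz. Constrained k-means clustering. Microsoft Research report, 2000.

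[18] T. Kanungo et al. A local search approximation algorithm for k-means clustering. *Comput. Geom.*, 2004.

[19] C. Stone. Optimal global rates of convergence for nonparametric regression. *Ann. Statist.*, 1982.

[20] S. Boucheron, O. Bousquet and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.*, 2005.

[21] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford, 2013.

[22] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

[23] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.

[24] N. Littlestone and M. Warmuth. Relating data compression and learnability. Technical report, 1986.

## A Appendix

### A.1 Notation and standard inequalities

Constants $C,c$ depend only on the parameters named in the theorem being proved. The letter $L$ denotes a quantity $C(\log n)^C$. All three may change from line to line. For functions, $\|\cdot\|$ is the Lebesgue $L^2$ norm, $\|\cdot\|_n$ is the empirical norm, and $\langle\varepsilon,g\rangle_n=n^{-1}\sum_i\varepsilon_ig(\mathbf x_i)$. Truncation at $\pm\log n$ is written $[g]$. We repeatedly use that negating all outcomes negates a forest.

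Write $g_w=w_0+\sum_tw_t\hat Y_t$ and
$$\mathcal E(w)=\|g_w-f\|_n^2+\lambda\|\mathbf w\|^2 .$$
Let $w^\circ$ be any feasible weights, which may depend on $f$ and on all the data. Put $\Delta=g_{\hat w}-g_{w^\circ}$ and $\mathbf d=\hat{\mathbf w}-\mathbf w^\circ$. Optimality gives $\mathcal E(\hat w)\le\mathcal E(w^\circ)+2\langle\varepsilon,\Delta\rangle_n$. Since $\|\Delta\|_n^2+\lambda\|\mathbf d\|^2\le2\mathcal E(\hat w)+2\mathcal E(w^\circ)$, we obtain
$$|\langle\varepsilon,\Delta\rangle_n|\le\eta\big(\|\Delta\|_n^2+\lambda\|\mathbf d\|^2\big)^{1/2}\quad\Longrightarrow\quad\mathcal E(\hat w)\le3\mathcal E(w^\circ)+8\eta^2.\tag{2}$$

Besides the Hoeffding, Chernoff and McDiarmid inequalities, we use four results.

**(T1) Relative VC bound [20].** Take $N$ independent points with law $P$. With probability at least $1-e^{-s}$, for every box $B$, the number of points in $B$ and $NP(B)$ are each at most twice the other plus $C(p\log 2N+s)$. Here $C$ is absolute.

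**(T2) Talagrand's convex distance inequality [21, Chapter 7].** Let $\xi$ consist of independent Euclidean vectors, each of norm at most $b$, and let $A$ be linear. With probability at least $1-2e^{-s^2/16}$,
$$\|A\xi\|\le(2\mathbb E\|A\xi\|^2)^{1/2}+sb\|A\|_{\rm op}.$$

**(T3) Efron–Stein [21, Chapter 3].** If $U$ is a function of independent variables and $U_k$ does not depend on the $k$th, then $\operatorname{Var}U\le\sum_k\mathbb E(U-U_k)^2$.

**(T4) Matrix Chernoff [22].** Suppose $\|g\|_\infty^2\le b\int g^2\rho$ on a linear space of functions. With probability at least $1-2be^{-cn/b}$, every $g$ in the space satisfies $\frac12\int g^2\rho\le\|g\|_n^2\le\frac32\int g^2\rho$.

### A.2 Proof of Theorem 1

We may assume $\log n\le p$. Let $\mathcal T$ be one tree, and let $\bar f$ equal the Lebesgue average of $f$ on each leaf. Our first estimate is a continuous version of a decision tree inequality in [16].

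Suppose a node $B$ is cut along coordinate $j$ into fractions $\theta_B$ and $1-\theta_B$. The averages of $f$ on its children differ by at most $|\beta_j|/2$. The increments at different nodes are orthogonal and $\int f=0$, so
$$\|\bar f\|^2\le\frac{\|\boldsymbol\beta\|_\infty^2}4\sum_B\operatorname{vol}(B)\,\theta_B(1-\theta_B)\le\frac{\|\boldsymbol\beta\|_\infty^2}4\log n .$$
For the last step, bound $\theta(1-\theta)$ by the binary entropy. By the chain rule, the sum is then the entropy of the leaf volumes. It follows that
$$2\int\mathcal Tf=2\int\mathcal T\bar f\le\|\mathcal T\|\,\|\boldsymbol\beta\|_\infty\sqrt{\log n}.$$
Also $R(\hat Y)\ge R_0-2\mathbb E\int\hat Yf$ and $\mathbb E\|\boldsymbol\beta\|_\infty^2\le C(\log p)/p$. Given the covariates, each $Y_i$ is centered Gaussian with variance at most $\sigma^2+1/4$. Part (ii) now follows from $\|\mathcal T\|\le\max_i|Y_i|$ and Cauchy–Schwarz.

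For (i), it suffices to show $\mathbb E\|\mathcal T\|^2\le C\log p$. Let $c_i$ be the resampling multiplicities, and let $a'$ be the number that are nonzero. Since $a\le n$, we have $\mathbb P(a'\le a/10)\le e^{-ca}$, so $\mathbb E(a/a')\le C$.

Let $N'(B)$ count the distinct resampled points in $B$. Let $\Lambda$ be the supremum of $a'\operatorname{vol}(B)/N'(B)$ over boxes with $N'(B)\ge1$. By (T1), the second moment of $\Lambda$ given the $c_i$ is at most $(Cp\log n)^2$. For $k\ge2$, Jensen's inequality within each leaf gives
$$\int|\mathcal T|^k\le\frac{\Lambda}{a'}\sum_ic_i|Y_i|^k .$$
The right side has expectation at most $Cp\log n\,(Ck)^{k/2}$. Hence $\mathbb E\|\mathcal T\|^2\le Ck(Cp\log n)^{2/k}$. Take $k=\max(2,\log p)$. ∎

### A.3 Lemma 1

In A.3–A.6 we work under the assumptions of Theorem 2. Truncation gives $R(\hat Y_E)\le C\log^2n$. We may therefore assume that $p$ and $n/p$ are large and that $\log n\le p^{1/10}$. Put
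$$\tilde Y_I=\hat Y_I-\int\hat Y_I,\qquad \tau=C(\log n)^{3/2}p^{-1/2}\le1 .$$

**Lemma 1.** *With probability at least $1-Cn^{-10}$, every set $I$ of between $2$ and $m$ observations satisfies the following.*

*(a) Each ordering of $I$ is induced by $p/|I|!+O(\sqrt{p\log n})$ coordinates.*

*(b) $|\tilde Y_I|\le2\log n$ everywhere. Moreover $|\tilde Y_I|\le\tau$ outside a set of volume $n^{-10}$, and at every $\mathbf x_i$ with $i\notin I$.*

*(c) $\|\tilde Y_I\|+\|\tilde Y_I\|_n\le L/\sqrt p$ and $|\langle\varepsilon,\tilde Y_I\rangle_n|\le L/\sqrt{np}$.*

*Proof.* For uniform covariates, (a) follows from Hoeffding's inequality and a union bound. Passing to $\rho$ multiplies the failure probability for each $I$ by at most $\kappa^m$. We may also assume $|Y_i|,|\varepsilon_i|\le\log n$ for all $i$.

Fix $I$ satisfying these bounds. A tree on $I$ makes at most $m-1$ cuts, and it treats coordinates that induce the same ordering symmetrically. By (a), it uses any given coordinate with probability at most $C/p$. Changing one coordinate of $\mathbf x$ therefore changes $\hat Y_I(\mathbf x)$ by at most $C(\log n)/p$. McDiarmid's inequality gives $\operatorname{vol}\{|\tilde Y_I|>\tau\}\le n^{-m-11}$. For $i\notin I$, the point $\mathbf x_i$ is independent of the observations in $I$, so a union bound proves (b).

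The norm bounds in (c) follow from (b) and $n\ge p$. For the noise bound, the terms with $i\in I$ contribute at most $L/n$. Given the covariates and the outcomes in $I$, the remaining sum is Gaussian with variance at most $\sigma^2\tau^2/n$. Take a union bound over $I$. ∎

### A.4 Lemma 2

**Lemma 2.** *With probability at least $1-C/n$, every feasible $w^\circ$ satisfies*
$$\|\hat Y_E-[f]\|^2\le L\big\{\mathcal E(w^\circ)+\sqrt{p/n}\big\}.$$

*Proof.* Write $\Delta=d_0+\sum_td_t\tilde Y_t$. Lemma 1(c) and $\|\mathbf d\|_1\le\sqrt n\|\mathbf d\|$ give $|d_0|\le\|\Delta\|_n+L\sqrt{n/p}\,\|\mathbf d\|$. With the required probability, $|\langle\varepsilon,1\rangle_n|\le L/\sqrt n$. Hence
$$|\langle\varepsilon,\Delta\rangle_n|\le L\big(\|\Delta\|_n/\sqrt n+\|\mathbf d\|/\sqrt p\big).$$
Since $1/(p\lambda)=\sqrt{p/n}$, (2) gives
$$\mathcal E(\hat w)\le3\mathcal E(w^\circ)+L\sqrt{p/n}.\tag{3}$$

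To pass to the population norm, we combine Maurey's sampling argument [23] with sample compression [24]. Let $\varphi_I$ be $\tilde Y_I$ truncated at $\pm\tau$, and let $k=\lceil\sqrt{np}\rceil$. Consider all functions
$$g'=b_0+\frac{b_1}k\sum_{l=1}^k\varphi_{I_l},$$
where $2\le|I_l|\le m$ and $b_0,b_1$ are multiples of $1/n$ in $[-2n,2n]$. There are at most $n^{Ck}$ choices of the indices and coefficients.

For a fixed choice, condition on $\boldsymbol\beta$ and on the observations in $\bigcup_lI_l$. The other covariates remain independent with density $\rho$. Chernoff's lower tail bound and a union bound give, with probability at least $1-1/n$,
$$\|[g']-[f]\|^2\le C\|[g']-[f]\|_n^2+Lk/n\quad\text{for all }g'.\tag{4}$$
If $km>n/2$, this inequality is trivial.

We may assume $\|\hat{\mathbf w}\|_1\le n$. Otherwise $\mathcal E(\hat w)\ge\lambda n\ge1$, and (3) already proves the lemma. We now modify $g_{\hat w}$ in three steps, measuring each change in $\|\cdot\|^2+\|\cdot\|_n^2$.

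First, replace each $\tilde Y_t$ by $\varphi_{\mathbb S_t}$. By Lemma 1(b) and the disjointness of the clusters, this costs at most $L\|\hat{\mathbf w}\|^2/n\le L\lambda\|\hat{\mathbf w}\|^2$.

Second, replace the weighted sum by $\|\hat{\mathbf w}\|_1$ times the average of $k$ terms, sampled independently with probabilities proportional to $\hat w_t$. Some realization costs at most the expected amount, which is bounded by $2\|\hat{\mathbf w}\|_1^2\tau^2/k\le L\lambda\|\hat{\mathbf w}\|^2$.

Third, round the two coefficients, at cost $C/n^2$. An intercept outside $[-2n,2n]$ can be moved to the nearer endpoint without changing the truncated function.

Truncation is a contraction, so (4) yields $\|\hat Y_E-[f]\|^2\le L\{\mathcal E(\hat w)+k/n\}$. Now apply (3). ∎

### A.5 Lemma 3

**Lemma 3.** *For $\delta\in[1/n,1/2]$, there are feasible weights $w^\circ$ and an event $\mathcal X$ of probability at least $1-C/n$ such that*
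$$\mathbb E[\mathcal E(w^\circ)\mathbf 1_{\mathcal X}]\le L\big\{\delta^2+\delta^{-C}\big(\sqrt{p/n}+1/p\big)\big\}.$$

*Proof.* The event $\mathcal X$ will depend only on the covariates. It includes Lemma 1(a) and the events in Steps 2 and 4.

**Step 1: a cluster with one outlying outcome.** Consider cluster $t$, of size $N$, and label its points $1,\dots,N$ in the order of their indices. Let $z_{tj}\in[0,1]^N$ list their $j$th coordinates. For $a=1,2$, put
$$\mathcal Y_a=\{y:\ \tfrac12<y_a<\tfrac32,\ \ |y_l|<\tfrac1{4m}\text{ for }l\ne a\},\qquad \mathcal Y=\mathcal Y_1\cup(-\mathcal Y_2).$$
Let $F_t$ be the average of the centered forest $\tilde Y_t$ when its outcome vector is uniform on $\mathcal Y$. This function depends only on the covariates. The average over $-\mathcal Y$ is $-F_t$.

Let $\pi_T$ be the probability that the bootstrap sample has support $T$. Define $\chi_{a,T}(x;z)=1$ if $a\in T$, the entry $z_a$ is the largest or smallest of $(z_l)_{l\in T}$, and it is the one closest to $x$. Otherwise put $\chi_{a,T}=0$.

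Take $y$ uniform on $\mathcal Y_a$. If $a\notin T$, the tree averages to zero by sign symmetry. If $T=\{a\}$, it is constant. In the remaining case, let $p_{a,T}$ be the number of coordinates in which $a$ is extreme within $T$. By Lemma 1(a),
$$p_{a,T}=2p/|T|+O(\sqrt{p\log n})\ge p/m .$$
A cut isolating $a$ leaves a sum of squares at most $1/32$, and every other cut leaves at least $(3/8)^2/2$. So the root isolates $a$ whenever one of these coordinates is drawn. This fails with probability at most $e^{-q/m}\le p^{-10}$.

When it succeeds, the root coordinate is uniform among those $p_{a,T}$ coordinates. The leaf of $a$ has average value one, and the other subtree averages to zero. Thus, up to centering and a uniform error $O(p^{-9})$,
$$pF_t(\mathbf x)=\sum_{j=1}^p\sum_{a=1}^2\ \sum_{T\ni a,\,|T|\ge2}(-1)^{a+1}\pi_T\frac{p}{2p_{a,T}}\chi_{a,T}(x_j;z_{tj}).\tag{5}$$
Each factor $p/(2p_{a,T})$ equals $|T|/4+O(\sqrt{(\log n)/p})$. We therefore define
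$$H(x;z)=\sum_{|T|\ge2}\frac{\pi_T|T|}4\{\chi_{1,T}(x;z)-\chi_{2,T}(x;z)\}.$$
Exchanging $z_1$ and $z_2$ negates $H$, so $H$ has mean zero for uniform $z$.

**Step 2: Euclidean coordinates.** Let $J=\lceil20\log_2n\rceil$, and let $\psi_{kl}$, $0\le k<J$, be the normalized Haar wavelets on $[0,1]$. Put
$$\Theta(h)=\Big(2^{k/2}\int h\psi_{kl}\Big)_{k,l},\qquad U(x)=\big(2^{-k/2}\psi_{kl}(x)\big)_{k,l}.$$
Then $\|U(x)\|^2=J$ and $\int U=0$. A unit step $h$ has $\|\Theta(h)\|^2\le J$. The inner product $\langle\Theta(h),U(x)\rangle$ is the average of $h-\int h$ on the dyadic interval of length $2^{-J}$ containing $x$.

Include in $\mathcal X$ the event that no $x_{ij}$ lies within $2^{-J}$ of a midpoint $(x_{i'j}+x_{i''j})/2$ with $i'\ne i''$. Define block vectors
$$\mathbf u_i=(U(x_{ij}))_{j\le p},\qquad \mathbf v_t=(v_{tj})_{j\le p},\qquad v_{tj}=\Theta(H(\cdot\,;z_{tj})).$$
By (5), there are vectors $\mathbf e_t$, depending only on the covariates, with
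$$pF_t(\mathbf x_i)=\langle\mathbf v_t+\mathbf e_t,\mathbf u_i\rangle+O(p^{-9}),\qquad\|\mathbf e_t\|^2\le L.\tag{6}$$

**Step 3: scores that reproduce $f_j$.** Let $E$ be the set of $z$ whose smallest entry is $z_2<1-\delta$ and whose largest entry is $z_1<z_2+\delta$. Its volume is $(1-\delta)\delta^{N-1}/(N-1)$. Under the uniform law on $E$, the entry $z_2$ is uniform on $(0,1-\delta)$.

Put $c_N=\sum_{T\ni1,|T|\ge2}\pi_T|T|/4$. We have $|H|\le c_N$ everywhere. For $z\in E$ and $|x-z_2|>\delta$, we have $H(x;z)=c_N\operatorname{sgn}(x-z_2)$.

On $E$, define $\alpha_j(z)=f_j'(z_2)/\{4c_N\operatorname{vol}(E)\}$. Extend it antisymmetrically under the exchange of $z_1$ and $z_2$, and by zero elsewhere. Then $|\alpha_j|\le\Gamma:=C\delta^{-m}$ and $\int\alpha_j=0$. Uniformly in $x$,
$$\int\alpha_j(z)H(x;z)\,dz=\frac12\int_0^1f_j'(u)\operatorname{sgn}(x-u)\,du+O(\delta)=f_j(x)+\text{const}+O(\delta).\tag{7}$$
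Put $\alpha_{tj}=\alpha_j(z_{tj})$. Let $\bar{\mathbf v}_{tj}$ be the block vector whose $j$th block is $\Theta$ of the left side of (7), for the size of cluster $t$, and whose other blocks vanish.

**Step 4: bounds for all partitions.** First fix a partition and let the covariates be uniform, so that the $z_{tj}$ are independent.

Consider an array of independent centered vectors $\xi_{tj}$ of norm at most $b$, with at most $n$ rows and $p\le n$ columns. For a unit vector $\mathbf d$, the map $\xi\mapsto(\sum_td_t\xi_{tj})_j$ has operator norm one and mean square at most $pb^2$. Apply (T2) with $s=C\sqrt{n\log n}$ on a $\frac12$-net of at most $5^n$ unit vectors. Except with probability $n^{-C''n}$, where $C''$ is as large as we wish,
$$\sum_j\Big\|\sum_td_t\xi_{tj}\Big\|^2\le Lb^2n\|\mathbf d\|^2\quad\text{for all }\mathbf d.\tag{8}$$
We apply (8) to the arrays $(\alpha_{tj})$, $(v_{tj})$ and $(U(x_{ij}))$.

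We also claim that
$$\sum_j\Big\|\sum_t(\alpha_{tj}\mathbf v_t-\bar{\mathbf v}_{tj})\Big\|^2\le L\Gamma^2(np^2+n^2).\tag{9}$$
The diagonal blocks are bounded by (8), applied to the centered array $(\alpha_{tj}v_{tj})$ with $\mathbf d=(1,\dots,1)$. For the other blocks, fix $\mathcal J\subset\{1,\dots,p\}$ and condition on the coordinates in $\mathcal J$. Then
$$Q_{\mathcal J}=\sum_{j\in\mathcal J,\ l\notin\mathcal J}\Big\|\sum_t\alpha_{tj}v_{tl}\Big\|^2$$
is the squared norm of a linear image of independent centered vectors. Its conditional mean is at most $L\Gamma^2np^2$. The squared operator norm of the map is at most $\|(\alpha_{tj})\|_{\rm op}^2$, which (8) bounds by $L\Gamma^2n$. Thus (T2) gives $Q_{\mathcal J}\le L\Gamma^2(np^2+n^2)$, simultaneously for all $2^p$ sets $\mathcal J$. The average of $Q_{\mathcal J}$ is one quarter of the off-diagonal part of (9). This proves the claim.

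There are at most $n^n$ partitions, and passing to $\rho$ multiplies probabilities by at most $\kappa^n$. Hence (8) and (9) hold for all admissible partitions with probability at least $1-C/n$. Include this event in $\mathcal X$.

**Step 5: signed weights.** Condition on covariates in $\mathcal X$. The partition is now fixed, and $\boldsymbol\beta$ still has law $N(\mathbf 0,I/p)$. Note that $n/m\le K\le n$. Put
$$a_t=K^{-1}\sum_j\beta_j\alpha_{tj},$$
which is Gaussian with variance at most $\Gamma^2/K^2$. Let $\iota_t=1$ if $f(\mathbf x_i)^2\le(2m+2)\log(1/\delta)$ for all $i\in\mathbb S_t$, and $\iota_t=0$ otherwise. Each $f(\mathbf x_i)$ has variance at most $1/4$, so $\mathbb P(\iota_t=0)\le C\delta^{4m+4}$.

Consider
$$\boldsymbol\zeta=\sum_t\iota_ta_t(\mathbf v_t+\mathbf e_t)-K^{-1}\sum_{t,j}\beta_j\bar{\mathbf v}_{tj}.$$
It is the sum of three terms.

- The term $K^{-1}\sum_j\beta_j\sum_t(\alpha_{tj}\mathbf v_t-\bar{\mathbf v}_{tj})$ has mean square at most $L\Gamma^2(p/n+1/p)$, by (9).
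- The term $\sum_ta_t\mathbf e_t$ has mean square at most $(pK^2)^{-1}\|(\alpha_{tj})\|_{\rm op}^2\sum_t\|\mathbf e_t\|^2\le L\Gamma^2/p$.
- The term $\sum_t(\iota_t-1)a_t(\mathbf v_t+\mathbf e_t)$ has squared norm at most $Ln\sum_t(1-\iota_t)a_t^2$, by (6) and (8). By Cauchy–Schwarz, its mean square is at most $L\Gamma^2\delta^{2m+2}\le L\delta^2$.

The transpose of (8) for $(U(x_{ij}))$ gives $n^{-1}\sum_i\langle\boldsymbol\zeta,\mathbf u_i\rangle^2\le L\|\boldsymbol\zeta\|^2$. By (7), $\langle\bar{\mathbf v}_{tj},\mathbf u_i\rangle=f_j(x_{ij})+O(\delta)$, with an error that does not depend on $\boldsymbol\beta$. Combining these facts with (6), the function $F=\sum_tp\,\iota_ta_tF_t$ satisfies
$$\mathbb E\|F-f\|_n^2\le L\{\delta^2+\Gamma^2(p/n+1/p)\}.\tag{10}$$

**Step 6: nonnegative weights.** Let $\phi_t$ be the density of the outcome vector $\mathbf Y_t$ of cluster $t$, given the covariates and $\boldsymbol\beta$. Set
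$$w_t^\circ=\frac{p\,\iota_t|a_t|\,\mathbf 1\{\operatorname{sgn}(a_t)\mathbf Y_t\in\mathcal Y\}}{\operatorname{vol}(\mathcal Y)\,\phi_t(\mathbf Y_t)},$$
and choose the intercept so that $g_{w^\circ}=\sum_tw_t^\circ\tilde Y_t$. Given the covariates and $\boldsymbol\beta$, the summands are independent and their sum has mean $F$.

When $\iota_t=1$, we have $\phi_t\ge\delta^C$ on $\pm\mathcal Y$. Therefore $w_t^\circ\le\delta^{-C}p|a_t|$, and
$$(\mathbb E\|\mathbf w^\circ\|^4)^{1/2}\le\delta^{-C}p^2/n .$$
In particular, $\lambda\mathbb E\|\mathbf w^\circ\|^2\le\delta^{-C}\sqrt{p/n}$. Averaging over the covariates as well,
$$\mathbb E\big[\|g_{w^\circ}-F\|_n^2\mathbf 1_{\mathcal X}\big]\le\mathbb E\sum_t(w_t^\circ)^2\|\tilde Y_t\|_n^2\le L\delta^{-C}p/n .$$
Here we used Lemma 1(c). Outside the event of that lemma, we used Cauchy–Schwarz and the bound $|\tilde Y_t|\le3$, which holds whenever $w_t^\circ>0$. Together with (10), this proves the lemma. ∎

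### A.6 Proofs of Theorem 2 and Corollary 1

Gaussian tails give $\mathbb E\|f-[f]\|^2\le C/n$. By truncation, the exceptional events contribute at most $L/n$. Lemmas 2 and 3 and $\rho_\star\le\kappa$ therefore give
$$R(\hat Y_E)\le L\{\delta^2+\delta^{-C}(p/n+1/p)^{1/2}\}.$$
Taking $\delta=(p/n+1/p)^{1/(2C+4)}$ proves Theorem 2.

The two limits in Corollary 1 follow from Theorems 1 and 2. They imply that the standard deviation of $\hat Y_E$ over the cube converges in probability to $12^{-1/2}$. Truncation does not increase a standard deviation, so Lemma 1(c) bounds it by $Lp^{-1/2}\sum_t\hat w_t$. This gives the claim about the weights. ∎

### A.7 Lemma 4

From now on we work under the assumptions of Theorem 3, with $n$ large and $h=n^{-1/p}$. Call a set of at most $p+1$ observations *isolated* if it has diameter at most $c_1h$ and one of its members is farther than $C_1h$ from every observation outside the set.

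**Lemma 4.** *There are constants $0<2c_1\le C_1$ such that, with probability at least $1-C/n$, every cluster has at most $C\log n$ points and every isolated set is a cluster.*

*Proof.* Let $r_0=\max_i\operatorname{dist}(\mathbf x_i,\mathcal C)$. Deleting any center must raise the cost by at least $r_0^2$. Otherwise, replacing it by a farthest data point would lower the cost.

At least $K/2$ centers have at most $4m$ points each. By pigeonhole, two of these are within distance $Ch$. Deleting one of them costs at most $4m(2Chr_0+C^2h^2)$. Hence $r_0\le Ch$, and (T1) bounds the cluster sizes.

At least $n-K\ge n/2$ points share a cluster with another point, so at least $n/4$ pairs lie within distance $2r_0$. For small $c$, the number of pairs within distance $2ch$ has mean at most $n/8$ and variance $O(n)$. By Chebyshev's inequality, $r_0\ge ch$ with probability at least $1-C/n$.

Choose $C_1$ so that $C_1h>2r_0+2c_1h$. A center that serves a member of an isolated set then serves no point outside it. If two centers served the set, deleting one would increase each affected distance by at most $2c_1h$. The cost would rise by at most $(p+1)(4c_1hr_0+4c_1^2h^2)$. For small $c_1$ this is less than $r_0^2$, a contradiction. ∎

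### A.8 Lemma 5

**Lemma 5.** *Let $V=V(g)$. There are a constant $w_0^\circ$ and random weights $w_I^\circ\ge0$, vanishing unless $I$ is isolated, such that $g^\circ=w_0^\circ+\sum_Iw_I^\circ\hat Y_I$ satisfies*
$$\mathbb E\|g^\circ-g\|^2+\mathbb E\sum_I(w_I^\circ)^2\le CV^2/n .$$

*Proof.* In one variable, $g(x)=\frac12\{g(0)+g(1)\}+\frac12\int g'(u)\operatorname{sgn}(x-u)\,du$. Applying this in every coordinate gives
$$g=\text{const}+\sum_{S\ne\emptyset}g_S,\qquad g_S(\mathbf x)=\int\gamma_S(u)\prod_{j\in S}\operatorname{sgn}(x_j-u_j)\,du,\qquad|\gamma_S|\le V.\tag{11}$$
Restricting each $u_j$ to $[1/n,1-1/n]$ changes $g$ by at most $CV/n$, and we do so. It suffices to treat one $S$ and then add the weights. Take $S=\{1,\dots,r\}$, $N=r+1$ and $\ell=c_1h/\{\sqrt p\,(p+4)\}$.

**Step 1: configurations with an explicit forest.** Call $z\in[0,1]^N$ *peelable* if each $z_b$, $b<N$, is the strict maximum or minimum of $z_b,\dots,z_N$. Let $G_b(x;z)=0$ if $z_b$ is the closest of $z_b,\dots,z_N$ to $x$, and $G_b(x;z)=1$ otherwise.

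Let $Z$ be an $N\times p$ matrix of covariates with peelable columns $z^{(j)}$. Let the outcomes $y$ lie in $\mathcal Y=\prod_{l=1}^N(\eta^l,2\eta^l)$, where $\eta=1/(8N)$.

Consider a node whose smallest index is $i$. Every coordinate can isolate $i$, leaving a sum of squares at most $N(2\eta y_i)^2$. Any other cut leaves at least $(7y_i/8)^2/2$, which is larger. So the tree removes the sampled points in increasing order of index, along independent uniform coordinates.

A tree makes $r$ cuts only if its bootstrap sample contains all $N$ points. Expanding the prediction along the chain of cuts, the forest equals
$$\mathcal F(\mathbf x;Z,y)=\frac{N!}{N^Np^r}(y_N-y_r)\sum_{j_1,\dots,j_r=1}^p\ \prod_{b=1}^rG_b(x_{j_b};z^{(j_b)})+\text{remainder},\tag{12}$$
where each term of the remainder depends on fewer than $r$ columns.

**Step 2: signed measures on columns.** For $i\le r$ and $u\in(0,1)$, we construct a signed measure $\mu_{i,u}$ on peelable columns of diameter at most $(N+3)\ell$. For all but finitely many $x$, it will satisfy
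$$\int d\mu_{i,u}=0,\qquad\int G_b(x;\cdot)\,d\mu_{i,u}=0\ \ (b>i),\qquad\int G_i(x;\cdot)\,d\mu_{i,u}=\operatorname{sgn}(x-u).\tag{13}$$

First let $0<a\le1/2+\ell$ and $a'\in\{a+\ell,a+2\ell\}$. Draw the entries other than $z_i$ independently and uniformly from these intervals:
$$\begin{aligned}
z_{i+1}-a&\in(0,\ \min(a,\ell)/N),\\
z_l-a&\in((l-1)\ell/N,\ l\ell/N)&&(l>i+1),\\
z_l-a&\in((N+2-l)\ell,\ (N+3-l)\ell)&&(l<i).
\end{aligned}$$
Complete the column with either $z_i=2a-z_{i+1}$ or $z_i=2a'-z_N$. Both columns are peelable and lie in $[0,1]^N$, and they have the same $G_b$ for $b>i$. Their functions $G_i$ are $\mathbf 1\{x>a\}$ and $\mathbf 1\{x<a'\}$.

Let $\nu_{a,a'}$ be the first law minus the second. It integrates $G_i$ to $\frac12\{\operatorname{sgn}(x-a)+\operatorname{sgn}(x-a')\}$. For $u\le1/2$, therefore,
$$\mu_{i,u}=\nu_{u,u+\ell}+\nu_{u,u+2\ell}-\nu_{u+\ell,u+2\ell}$$
satisfies (13). For $u>1/2$, reflect $\mu_{i,1-u}$ by $z\mapsto1-z$ and change its sign.

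Under each of the six laws in $\mu_{i,u}$, the map $(u,z_{-i})\mapsto z$ is affine and injective, with Jacobian 2. Thus, if $u$ has Lebesgue measure on either half of $(0,1)$, the resulting density of $z$ is at most
$$C\ell^{-r}\{1+\ell/\min(u,1-u)\}.\tag{14}$$

Finally, let $\nu_0$ be the law under which $z_1$ is uniform on $(0,1/2)$ and the differences $z_l-z_1$ are independent and uniform on $((l-2)\ell,(l-1)\ell)$. Its columns are peelable, and its density is $2\ell^{-r}$.

**Step 3: an exact representation.** Define a signed measure on matrices by
$$\Omega=\int\gamma_S(u)\ \mu_{1,u_1}\otimes\dots\otimes\mu_{r,u_r}\otimes\nu_0^{\otimes(p-r)}\,du .$$
Integrate (12) against $\Omega$. By the first identity in (13), every term that omits one of the first $r$ columns vanishes. Hence $(j_1,\dots,j_r)$ must be a permutation of $S$. The second identity forces $b\le j_b$ for every $b$, so the permutation is the identity. The third then gives
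$$\int_{\mathcal Y}\int\mathcal F(\mathbf x;Z,y)\,\Omega(dZ)\,dy=-c_0g_S(\mathbf x),\qquad c_0=\frac{N!}{N^Np^r}\int_{\mathcal Y}(y_r-y_N)\,dy>0.\tag{15}$$

The measure $\Omega$ is supported on configurations of diameter at most $c_1h$. It is a sum of $12^r$ pieces to which (14) applies. It therefore has a density $\omega$ with
$$\int\omega^2\le CV^2\ell^{-rp}(1+2\ell\log n)^r\le CV^2n^r.\tag{16}$$

**Step 4: unbiased nonnegative weights.** For an ordered tuple $\mathbf i$ of $N$ distinct indices, let $(Z_{\mathbf i},\mathbf Y_{\mathbf i})$ be its data and $\phi$ their joint density. Let $\iota_{\mathbf i}$ indicate that no observation outside the tuple lies within $C_1h$ of $\mathbf x_{i_1}$. Its conditional probability given the tuple is a function $e(\mathbf x_{i_1})\ge c$. Put
$$w_{\mathbf i}=\frac{(n-N)!}{n!}\cdot\frac{\iota_{\mathbf i}\,|\omega(Z_{\mathbf i})|\,\mathbf 1\{-\operatorname{sgn}(\omega(Z_{\mathbf i}))\mathbf Y_{\mathbf i}\in\mathcal Y\}}{c_0\,e(\mathbf x_{i_1})\,\phi(Z_{\mathbf i},\mathbf Y_{\mathbf i})}.$$
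A tuple with positive weight forms an isolated set. At most one ordering of a set has positive weight, because the absolute outcomes must decrease.

Let $W=\sum_{\mathbf i}w_{\mathbf i}\hat Y_{\mathbf i}(\mathbf x)$. By (15) and sign symmetry, $\mathbb EW=g_S(\mathbf x)$. Since $f$ is bounded, $\phi\ge c$ whenever the outcomes lie in $\pm\mathcal Y$. Hence (16) gives
$$\mathbb E\sum_{\mathbf i}w_{\mathbf i}^2\le CV^2/n.\tag{17}$$
This bound remains true if the factors $\iota_{\mathbf i}$ are omitted.

**Step 5: variance.** Define $W_k$ by dropping the tuples that contain $k$ and ignoring $\mathbf x_k$ in all the indicators $\iota_{\mathbf i}$. In either $W$ or $W_k$, distinct tuples of positive weight are disjoint, and their first points are more than $C_1h$ apart. This follows from isolation and $2c_1\le C_1$.

Thus $W-W_k$ consists of at most one tuple containing $k$, and at most $C$ tuples whose first point is within $C_1h$ of $\mathbf x_k$. All these forests are bounded by one. For a tuple not containing $k$, that proximity event has conditional probability at most $C/n$. By (T3) and (17), $\operatorname{Var}W\le CV^2/n$. Integrating over $\mathbf x$ completes the proof. ∎

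### A.9 Lemma 6

Let $|g|_*$ be the infimum of the total variation of signed measures on boxes that represent $g$, up to a constant, as a mixture of box indicators. The next lemma uses a sparse grid projection, as does the variance analysis in [11].

**Lemma 6.** *With probability at least $1-C/n$, for all $g$ with $|g|_*<\infty$ and all $D\in[1,\sqrt n]$,*
$$\|g\|\le C\|g\|_n+\frac{L|g|_*}{\sqrt n},\qquad\|g\|_n\le C\|g\|+\frac{L|g|_*}{\sqrt n},$$
$$|\langle\varepsilon,g\rangle_n|\le L\Big(\sqrt{\frac Dn}\,\|g\|+\frac{|g|_*}{\sqrt{nD}}\Big).$$

*Proof.* For $D\le n$, let $P_D$ project onto the span of the tensor Haar functions whose supports have volume at least $1/D$. The squares of these normalized functions sum to at most $LD$ at every point.

For any box $B$, we claim that $\mathbf 1_B-P_D\mathbf 1_B$ is a combination of indicators of boxes of volume at most $1/D$, with coefficients of total absolute value at most $L$. First average $\mathbf 1_B$ on a dyadic grid with mesh between $1/(4n)$ and $1/(2n)$. The error is a bounded combination of at most $C$ boxes, each contained in a slab of that width. The averaged function involves at most $L$ vectors of Haar levels. For each vector, at most $2^p$ coefficients are nonzero, because a one-dimensional wavelet is orthogonal to an interval unless its support contains an endpoint. Each resulting term is bounded by one. This proves the claim.

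By (T1), every box of volume at most $1/D$ contains at most $Ln/D$ points. Boxes cut out at most $(n+1)^{2p}$ subsets of the sample. A Gaussian union bound therefore shows that the noise in each such box sums to at most $L\sqrt{n/D}$ in absolute value. Consequently,
$$\|g-P_Dg\|+\|g-P_Dg\|_n\le\frac{L|g|_*}{\sqrt D},\qquad|\langle\varepsilon,g-P_Dg\rangle_n|\le\frac{L|g|_*}{\sqrt{nD}}.$$

Take $D_0=n/(\log n)^{C}$ with $C$ large. By (T4), the two norms are equivalent on the range of $P_{D_0}$, which proves the first two inequalities. Each normalized Haar function $\psi$ in this range also satisfies $|\langle\varepsilon,\psi\rangle_n|\le L/\sqrt n$, by another union bound. Cauchy–Schwarz gives $|\langle\varepsilon,P_Dg\rangle_n|\le L\sqrt{D/n}\,\|g\|$, and the third inequality follows. ∎

### A.10 Proofs of Theorem 3 and Corollary 2

Work on the events of Lemmas 4 and 6, and assume $\max_i|Y_i|\le\log n$. The complement contributes at most $L/n$ to the risk. By Lemma 4, the weights of Lemma 5 are feasible.

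Each tree has at most $C\log n$ leaves, so $|\hat Y_t|_*\le L$. Hence $|g_w|_*\le L\sqrt n\|\mathbf w\|$ for all real weights. Lemma 6 gives
$$|\langle\varepsilon,\Delta\rangle_n|\le L\big\{\sqrt{D/n}\,(\|\Delta\|_n+\|\mathbf d\|)+\|\mathbf d\|/\sqrt D\big\}.$$
Take $D=\sqrt{n/\lambda}$. Since $\lambda\ge1$, (2) yields
$$\mathcal E(\hat w)\le3\mathcal E(w^\circ)+L(n\lambda)^{-1/2}.$$

By (11), $|g|_*\le CV$. Applying the norm comparisons of Lemma 6 to $g^\circ-g$ and to $g_{\hat w}-g$ gives
$$\mathcal E(w^\circ)\le L\{\|f-g\|_\infty^2+\|g^\circ-g\|^2+\lambda\|\mathbf w^\circ\|^2+V^2/n\},$$
$$\|g_{\hat w}-f\|^2\le L\{\|f-g\|_\infty^2+\mathcal E(\hat w)+V^2/n\}.$$
For large $n$ we have $|f|\le\log n$, so truncation cannot increase the error. Taking expectations and using Lemma 5 and $\rho_\star\le\kappa$ proves Theorem 3.

For Corollary 2(i), take $g=f$. For (ii), extend $f$ to a Hölder function on $\mathbb R^p$. Convolve it with a smooth compactly supported kernel whose moments of orders $1,\dots,\lfloor s\rfloor$ vanish, at bandwidth $\delta=n^{-1/(2s+p)}$. The result satisfies $\|f-g\|_\infty\le C\delta^s$ and $V(g)\le C\delta^{s-p}$. With the stated $\lambda$, each of the three terms in Theorem 3 is at most $Cn^{-2s/(2s+p)}$. ∎
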